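\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\head}{\mathrm{head}}

\title{Correlated optimin under higher-order deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{seven2026} shows that a correlated optimin can guarantee all players more than correlated equilibrium pays. The guarantee holds against pure deviations by opponents who expect everyone else to obey. We ask how long the advantage can last when deviators anticipate one another for $k$ rounds. With $n$ players and $m$ actions each, it is always gone at $k=nm(m-1)$. For every $n\ge3$ this bound is asymptotically exact. For $m\ge26$ we construct an open set of games with payoffs in $[0,1]$ in which the unique correlated equilibrium pays everyone almost $0$, while a correlated distribution guarantees everyone almost $1$ for at least $n(m-5\sqrt m)^2$ rounds. With two players the same gap lasts at least $(m-17)^2/6$ rounds, which is optimal up to a constant factor. Correlation is essential: for independent recommendations the advantage is gone after $O(nm\log m)$ rounds. JEL: C72, D81
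\end{abstract}

\noindent\emph{Keywords}: Correlated optimin, correlated equilibrium, depth of reasoning, better replies

\section{Introduction}

In a correlated equilibrium every private recommendation is worth following \citep{aumann1974}. The optimin criterion of \citet{ismail2025} tolerates profitable deviations and ranks agreements by what they secure against them. \citet{seven2026} applies this criterion to correlated distributions. He proves that the payoffs of any correlated equilibrium can be guaranteed by some correlated optimin, and that sometimes every player can be guaranteed strictly more.

This paper asks how robust such an improvement can be made. The guarantee covers deviators who expect all other players to obey, although the player who relies on it has no such expectation. If deviators also foresee deviations, further actions become profitable. Consider Seven's example:
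\[
\begin{array}{c|cc}
 & L & R\\ \hline
U & (0,1) & (1,0)\\
D & (1,0) & (0,2)
\end{array}
\qquad\qquad
P=\begin{pmatrix}7/30&9/30\\7/30&7/30\end{pmatrix}.
\]
The only profitable deviation from $P$ is player $2$'s switch from $L$ to $R$. The resulting guarantee is $(8/15,7/10)$, whereas the unique correlated equilibrium pays $(1/2,2/3)$. But if player $1$ foresees that switch, she gains by switching from $D$ to $U$. An obedient player $2$ then earns $7/15<2/3$. In this example, domination lasts for one round of reasoning.

We iterate the definition. A pure deviation is admissible at depth $k+1$ if it is strictly profitable against some behavior that is admissible at depth $k$. Depth $0$ is obedience and depth $1$ is Seven's concept. Let $D(n,m)$ be the greatest depth at which, in some game with $n$ players and $m$ actions each, some vector of guarantees is not weakly dominated by a correlated equilibrium payoff. We prove that, for $m\ge26$,
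\begin{align*}
n(m-5\sqrt m)^2&\le D(n,m)<nm(m-1)\qquad(n\ge3),\\
(m-17)^2/6&\le D(2,m)<2m(m-1).
\end{align*}
The lower bounds are the main contribution. They hold on open sets of games and with the largest possible gap: payoffs lie in $[0,1]$, the unique correlated equilibrium pays everyone less than $\varepsilon$, and everyone is guaranteed more than $1-\varepsilon$. Thus, for $n\ge3$, the size and the depth of Seven's improvement can be brought to their asymptotic limits at the same time. We do not determine the leading constant for two players.

Quadratic depth is impossible with independent recommendations, for which the advantage ends within $O(nm\log m)$ rounds. It is also impossible in games whose only coarse correlated equilibrium is a pure profile, where it ends within $nm$ rounds.

The construction arranges about $nm$ recommendations in a ring. A single wave of deviations travels around the ring, one recommendation per round. Each lap uses up one action, so there can be about $m$ laps before a harmful action becomes profitable. The difficulty is to keep the wave this slow while ruling out every correlated equilibrium on the harmless actions, including equilibria whose information structure is unrelated to the ring. We do this with a chain of bets whose stakes increase.

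To our knowledge, the guarantees of \citet{ismail2025} and \citet{seven2026} have been studied only at depth one, although \citet[footnote 7]{ismail2020} notes that other rationality assumptions could be used. Our iteration resembles level-$k$ reasoning \citep{nagel1995} with obedience as level zero. The upper bounds adapt the familiar argument that a set closed under best or better replies contains an equilibrium \citep{basu1991,ritzberger1995}. Contagion along overlapping information sets goes back to \citet{rubinstein1989}. We exclude correlated equilibria by the dual certificates of \citet{hart1989} and \citet{nau1990}. That uniqueness of correlated equilibrium survives perturbation is known in general \citep{viossat2008}.

\section{Setup}

Let $\Gamma=(N,(A_j)_{j\in N},(u_j)_{j\in N})$ be a finite game with $n\ge2$ players and $m_j=|A_j|\ge2$. Write $A=\prod_jA_j$. Payoffs are extended linearly to lotteries. For $P\in\Delta(A)$, let $P_j$ be the marginal on $A_j$ and let $T_j$ be its support. We call a pair $(j,t)$ with $t\in T_j$ an \emph{agent}.

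A \emph{rule} for player $j$ is a map $\delta_j:T_j\to A_j$. Given rules $\delta_{-j}$ of the opponents, the unnormalized payoff of agent $(j,t)$ from action $b$ is
\[
U_j(b\mid t,\delta_{-j})=\sum_{a_{-j}}P(t,a_{-j})\,u_j\bigl(b,\delta_{-j}(a_{-j})\bigr),
\]
where terms of probability zero are omitted. The agent's \emph{gain} from $b$ is $U_j(b\mid t,\delta_{-j})-U_j(t\mid t,\delta_{-j})$. A \emph{best reply} maximizes $U_j(\cdot\mid t,\delta_{-j})$ over all of $A_j$. The same terms apply when the other agents randomize independently.

A distribution is a \emph{correlated equilibrium} if no agent has a positive gain when the opponents obey.

\section{Main definition}

Fix $P\in\Delta(A)$. For each agent $(j,t)$, set $B_j^0(t)=\{t\}$ and
\[
B_j^{k+1}(t)=\{t\}\cup\bigl\{b\in A_j:\ b\text{ has positive gain against some }\delta_{-j}\in B_{-j}^k\bigr\}.
\]
Here $B_{-j}^k$ is the set of rule profiles with $\delta_i(s)\in B_i^k(s)$ for all $i\ne j$ and $s\in T_i$. By induction, $B_j^k(t)\subseteq B_j^{k+1}(t)$.

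\begin{definition}[Performance at depth $k$]
The depth-$k$ guarantee of player $i$ is
\[
\pi_i^k(P)=\min_{\delta_{-i}\in B_{-i}^k}\ \sum_{t\in T_i}U_i(t\mid t,\delta_{-i}).
\]
A \emph{depth-$k$ correlated optimin} is a distribution that is Pareto optimal for $\pi^k=(\pi_i^k)_{i\in N}$.
\end{definition}

The case $k=1$ is the definition of \citet{seven2026}. Guarantees are nonincreasing in $k$, so a lower bound at a positive depth also holds for his concept.

\begin{definition}[Outperforming equilibrium]
A distribution $P$ \emph{outperforms equilibrium at depth $k$} if no correlated equilibrium $Q$ satisfies $\E_Q[u_i]\ge\pi_i^k(P)$ for all $i$. The supremum of such $k$, over all distributions in all $n$-player games with $m$ actions per player, is denoted $D(n,m)$.
\end{definition}

This is a weak notion of improvement. Our upper bounds exclude even this, while our examples achieve strict Pareto domination.

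\section{Main results}

We first check that the concept is well defined at every depth. The argument is that of \citet{seven2026}, with an induction added.

\begin{proposition}[Existence at every depth]\label{prop:exist}
If $P$ is a correlated equilibrium, then $\pi^k(P)=\E_P[u]$ for all $k$. For any $P\in\Delta(A)$ and any $k$, some depth-$k$ correlated optimin $\bar P$ satisfies $\pi^k(\bar P)\ge\pi^k(P)$.
\end{proposition}

\begin{proof}
At a correlated equilibrium $B^1=B^0$, and hence $B^k=B^0$. This proves the first claim.

For the second, let only obedience be admissible at recommendations of probability zero. We claim that every action admissible at depth $k$ under $P$ is admissible at depth $k$ under all nearby distributions. This is clear for $k=0$. A deviation admissible at depth $k+1$ has positive gain against some $\delta_{-j}\in B^k_{-j}$. Near $P$, the profile $\delta_{-j}$ stays admissible by induction, and the gain stays positive by continuity. There are finitely many deviations, so the claim follows.

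A profile attaining $\pi_i^k(P)$ is therefore admissible near $P$, and $\pi_i^k$ is upper semicontinuous. Let $\bar P$ maximize $\sum_i\pi_i^k$ on the nonempty compact set $\{Q:\pi^k(Q)\ge\pi^k(P)\}$. A distribution dominating $\bar P$ would lie in this set and have a larger sum.
\end{proof}

\subsection{Upper bounds}

\begin{proposition}[Collapse to correlated equilibrium]\label{prop:upper}
If $P$ outperforms equilibrium at depth $k$, then
\[
k<\sum_{j\in N}|T_j|(m_j-1).
\]
Consequently, for $k\ge\sum_jm_j(m_j-1)$, the guarantee vectors of depth-$k$ correlated optimins form exactly the Pareto frontier of the set of correlated equilibrium payoffs.
\end{proposition}

\begin{proof}
For $0\le r\le k$, consider the finite game among agents in which $(j,t)$ chooses from $B_j^r(t)$ and receives $U_j(\cdot\mid t,\cdot)$. It has a mixed equilibrium $\sigma^r$ \citep{nash1951}. Let $Q^r\in\Delta(A)$ be the distribution of play induced by $P$ and $\sigma^r$. Every agent can obey, and $\sigma^r_{-i}$ is a lottery over $B^r_{-i}$. Hence
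\[
\E_{Q^r}[u_i]\ge\sum_{t\in T_i}U_i(t\mid t,\sigma^r_{-i})\ge\pi_i^r(P)\ge\pi_i^k(P)
\qquad\text{for all }i.
\]
By hypothesis, then, $Q^r$ is not a correlated equilibrium.

Under $Q^r$, player $j$'s gain from replacing recommendation $b$ by $c$ is
\[
\sum_{t\in T_j}\sigma_j^r(t)(b)\,\bigl[U_j(c\mid t,\sigma^r_{-j})-U_j(b\mid t,\sigma^r_{-j})\bigr].
\]
One of these gains is positive, so some agent $(j_r,t_r)$ uses an action that is not a best reply. This agent optimizes within $B^r_{j_r}(t_r)$. Therefore
\begin{equation}\label{eq:miss}
B^r_{j_r}(t_r)\text{ contains no best reply of }(j_r,t_r)\text{ to }\sigma^r.
\end{equation}
A gain that is positive against $\sigma^r_{-j}$ is positive against some pure profile in its support. Thus, for every agent $(j,t)$,
\begin{equation}\label{eq:enter}
\text{if $t$ is not a best reply to $\sigma^r$, then all best replies belong to }B_j^{r+1}(t).
\end{equation}
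By \eqref{eq:miss} and \eqref{eq:enter}, some agent acquires a new action at each of the $k+1$ steps. An agent of player $j$ can acquire at most $m_j-1$ actions, which gives the bound.

For $k\ge\sum_jm_j(m_j-1)$, every guarantee vector is thus weakly below a correlated equilibrium payoff. By Proposition~\ref{prop:exist}, every such payoff is a guarantee vector. The two sets have the same Pareto frontier.
\end{proof}

The count looks wasteful, since it allows each action to be discovered separately at every recommendation. In the next two cases it can indeed be reduced by a factor of almost $m$. Write $H(m)=1+\frac12+\dots+\frac1m$.

\begin{proposition}[Independent recommendations]\label{prop:product}
If a product distribution outperforms equilibrium at depth $k$, then $k<\sum_jm_jH(m_j)$.
\end{proposition}

\begin{proof}
Keep the notation of the previous proof. Fix $j$ and let $I=\{r:j_r=j\}$. By independence, all agents of player $j$ have the same set $Y_r$ of best replies to $\sigma^r$. For $r\in I$, \eqref{eq:miss} gives $t_r\notin Y_r$.

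If $r<r'$ lie in $I$ and $Y_r\cap Y_{r'}\ne\emptyset$, then $t_{r'}\in Y_r$. Otherwise \eqref{eq:enter} would give $Y_r\subseteq B_j^{r'}(t_{r'})$, contradicting \eqref{eq:miss} at $r'$.

Fix $b\in A_j$, and let $r_1<\dots<r_d$ be the indices $r\in I$ with $b\in Y_r$. The action $t_{r_l}$ belongs to $Y_{r_1},\dots,Y_{r_{l-1}}$ but not to $Y_{r_l}$. Hence $b,t_{r_1},\dots,t_{r_d}$ are distinct, so $d\le m_j$ and $|Y_{r_l}|\ge d-l+1$. It follows that
\[
|I|=\sum_{b\in A_j}\ \sum_{r\in I:\,b\in Y_r}\frac1{|Y_r|}\le m_jH(m_j).
\]
Summing over $j$ bounds $k+1$.
\end{proof}

Recall that $Q$ is a \emph{coarse correlated equilibrium} if $\E_Q[u_j(a)]\ge\E_Q[u_j(b,a_{-j})]$ for all $j$ and $b\in A_j$.

\begin{proposition}[Unique pure coarse correlated equilibrium]\label{prop:cce}
Suppose that the only coarse correlated equilibrium of $\Gamma$ is a pure profile $a^*$. If $P$ outperforms equilibrium at depth $k$, then $k<\sum_jm_j$.
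\end{proposition}

\begin{proof}
By \citet[Theorem 4.1]{sandomirskiy2026}, such a game is strategically equivalent to what they call an enforcement game. In particular, there are weights $\gamma_j>0$ with
\[
\sum_j\gamma_j\bigl[u_j(a_j^*,a_{-j})-u_j(a)\bigr]>0\qquad\text{for all }a\ne a^*.
\]
For $r\le k$, the distribution $Q^r$ above is not a correlated equilibrium, so it is not concentrated on $a^*$. Taking expectations under $Q^r$, we find an agent $(j,t)$ who strictly prefers $a_j^*$ to $\sigma_j^r(t)$, and hence to $t$. Thus $a_j^*\in B_j^{r+1}(t)\setminus B_j^r(t)$. This happens at most once per agent, so $k+1\le\sum_jm_j$.
\end{proof}

\subsection{Lower bounds}

Our main result is that in general the count in Proposition~\ref{prop:upper} has the right order, and for $n\ge3$ the right constant.

\begin{proposition}[Maximal domination at quadratic depth]\label{prop:lower}
Let $n\ge2$, $m\ge26$ and $0<\varepsilon<1/2$. There are an integer
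\[
K\ge\begin{cases}n(m-5\sqrt m)^2&\text{if }n\ge3,\\ (m-17)^2/6&\text{if }n=2,\end{cases}
\]
a distribution $P$, and a nonempty open set of $n$-player games with $m$ actions per player and payoffs in $(0,1)$, such that in each of these games:
\begin{enumerate}[label=(\roman*)]
\item the correlated equilibrium is unique, is a pure profile, and pays every player less than $\varepsilon$;
\item $\pi_i^K(P)>1-\varepsilon$ for every player $i$.
\end{enumerate}
In particular, for every $k\le K$, some depth-$k$ correlated optimin guarantees every player more than $1-\varepsilon$.
\end{proposition}

The proof occupies the next section. Combined with Proposition~\ref{prop:upper}, it gives the following.

\begin{corollary}[Maximal depth]
As $m\to\infty$, we have $D(n,m)=nm^2\bigl(1-O(m^{-1/2})\bigr)$ uniformly in $n\ge3$, and $D(2,m)=\Theta(m^2)$.
\end{corollary}

For large $m$, Proposition~\ref{prop:product} shows that $P$ cannot be taken to be a product distribution. Proposition~\ref{prop:cce} shows that (i) cannot be strengthened to uniqueness of coarse correlated equilibrium.

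\section{Guarantees vs. equilibrium: the construction}

We first reduce Proposition~\ref{prop:lower} to two systems of inequalities. We then solve them on an abstract ring and embed the ring in a normal-form game.

\subsection{Clocks}

Each player will have one harmful action $z$. A clock specifies the incentives as long as no opponent plays it.

\begin{definition}[Clock]
A \emph{clock of length $K$} consists of
\begin{itemize}
\item finite sets $X_j$ with $z\notin X_j$, and payoffs $g_j:(X_j\cup\{z\})\times X_{-j}\to\mathbb R$;
\item for each $a_j\in X_j$, a lottery $\lambda_j(a_j)$ on $X_j\cup\{z\}$ that gives $z$ positive probability;
\item a distribution $P$ on $X=\prod_jX_j$ and, for each agent, sets $\{t\}=C_j^0(t)\subseteq\dots\subseteq C_j^K(t)\subseteq X_j$.
\end{itemize}
They must satisfy two conditions.
\begin{enumerate}[label=(C\arabic*)]
\item For every $a\in X$,
\[
\Phi(a):=\sum_j\bigl[g_j(\lambda_j(a_j),a_{-j})-g_j(a)\bigr]>0.
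\]
\item If $0\le r<K$ and the opponents' rules select from the sets $C^r$, then each agent $(j,t)$ has nonpositive gain from every action outside $C_j^{r+1}(t)$, including $z$.
\end{enumerate}
The clock is \emph{strict} if the gains in (C2) are negative.
\end{definition}

Condition (C1) rules out correlated equilibria on $X$, and (C2) limits the speed at which deviations spread. We call the $j$th summand of $\Phi(a)$ the \emph{contribution} of player $j$.

\begin{lemma}[From clocks to games]\label{lem:game}
If there is a strict clock of length $K$ with $|X_j|=m-1$ for all $j$, then its distribution $P$ satisfies (i) and (ii) of Proposition~\ref{prop:lower} on a nonempty open set of games with $m$ actions per player and payoffs in $(0,1)$.
\end{lemma}

\begin{proof}
Let $A_j=X_j\cup\{z\}$. When some opponent of $j$ plays $z$, set $g_j(a)=\one\{a_j=z\}$. Apply one increasing affine map to all the $g_j$ to obtain functions $\hat g_j$ with values in $(0,1)$, and put
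\[
u_j(a)=(1-\varepsilon)\one\{a_{-j}\in X_{-j}\}+\varepsilon\hat g_j(a).
\]
The first term does not depend on $a_j$. Hence gains under $u$ are a common positive multiple of gains under $g$.

Write $\mathbf z=(z,\dots,z)$. For every $a\ne\mathbf z$,
\begin{equation}\label{eq:cert}
\sum_{j:\,a_j\ne z}\bigl[u_j(\lambda_j(a_j),a_{-j})-u_j(a)\bigr]>0.
\end{equation}
For $a\in X$ this is (C1). Otherwise each player in the sum faces an opponent who plays $z$, so each summand is positive. In addition, $u_j(\mathbf z)<\varepsilon$, and $u_j(a)>1-\varepsilon$ whenever $a_{-j}\in X_{-j}$. These inequalities and those in (C2) are strict and finite in number. They therefore hold on a neighborhood of $u$. Fix any game with payoffs in $(0,1)$ in that neighborhood.

Under a correlated equilibrium, the left side of \eqref{eq:cert} has nonpositive expectation. It vanishes at $\mathbf z$ and is positive elsewhere. Since a correlated equilibrium exists, the point mass on $\mathbf z$ is the only one. This proves (i).

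By (C2) and induction, $B_j^r(t)\subseteq C_j^r(t)$ for $r\le K$. No rule admissible at depth $K$ uses $z$, which proves (ii).
\end{proof}

Our clocks will contain many payoff-equivalent actions. The next lemma removes the resulting ties with a quadratic scoring rule \citep{brier1950}. If a random variable $\iota\in\{0,1\}$ has mean $p$, then
\begin{equation}\label{eq:score}
\E(p'-\iota)^2-\E(p-\iota)^2=(p'-p)^2.
\end{equation}

\begin{lemma}[Removing ties]\label{lem:strict}
Every clock yields a strict clock of the same length with two more actions per player.
\end{lemma}

\begin{proof}
Call the actions in $X_j$ \emph{old}, and give each player two \emph{new} actions $w_0,w_1$. Choose distinct numbers $p(b)\in(0,1)$ for the old actions, and set $p(w_0)=0$ and $p(w_1)=1$. Positive constants will be chosen in the order $\gamma,M,\zeta,\eta$.

Define payoffs $g'_j$ in two cases.
\begin{enumerate}[label=(\alph*)]
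\item All actions in $a_{-j}$ are old. Then old actions pay as before, both new actions pay $g_j(z,a_{-j})-\gamma$, and $z$ pays $g_j(z,a_{-j})-2\gamma$.
\item Some action in $a_{-j}$ is new. Let $\iota=1$ if $a_{-j}$ contains $w_1$, and $\iota=0$ otherwise. An action $b\ne z$ pays
\[
-(p(b)-\iota)^2-M\one\{b\text{ is old}\}.
\]
The action $z$ pays $\zeta$ if all of $a_{-j}$ is new, and $-1$ otherwise.
\end{enumerate}
Old actions keep their lotteries, and old agents keep their sets $C^r$. The lottery of $w_i$ is $z$ for sure, and $C_j^r(w_i)=\{w_i\}$.

Let $R$ be the following measure. It gives mass $1$ to each of $(w_0,\dots,w_0)$ and $(w_1,\dots,w_1)$. For each old agent $(j,t)$, it gives mass $p(t)$ to the profile in which $j$ plays $t$ and all others play $w_1$, and mass $1-p(t)$ to the corresponding profile with $w_0$. The new distribution is proportional to $P+\eta R$. Only signs matter, so we omit the normalization.

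\emph{Condition (C1).} If all of $a$ is old, then $\Phi(a)$ falls by at most $2n\gamma$. Choose $\gamma\le1$ so that it stays positive. If all of $a$ is new, every contribution is at least $\zeta$. In the remaining case, a player with a new action contributes at least $-1$. A player with an old action, whose lottery gives $z$ probability $\theta>0$, contributes at least
\[
-\theta-(1-\theta)(M+1)+M=\theta M-1.
\]
So (C1) holds for large $M$.

\emph{Condition (C2) for new agents.} An agent with recommendation $w_i$ faces two kinds of profiles, both with positive probability. In the first, all opponents play $w_i$. In the second, one opponent plays an old action and any others play $w_i$. The relative probabilities do not depend on $\eta$. Switching to $w_{1-i}$ loses $1$ at the first kind and gains nothing at the second. Switching to an old action loses at least $M$ in case (b), while its gain in case (a) does not depend on $M$. Switching to $z$ gains $\zeta$ at the first kind and loses at least $\gamma$ at the second. All gains are negative for large $M$ and small $\zeta$.

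\emph{Condition (C2) for old agents.} Fix $(j,t)$ and rules selecting from $C^r$. An old action $b\notin C_j^{r+1}(t)$ has nonpositive gain under $P$. By \eqref{eq:score}, its gain under $\eta R$ is $-\eta(p(b)-p(t))^2<0$. Each of $w_0,w_1,z$ has gain at most $-\gamma P_j(t)$ under $P$, because $z$ had nonpositive gain in the original clock. Its total gain is negative for small $\eta$.
\end{proof}

\subsection{A ring of bets}

Fix integers $L\ge3$, $W\ge1$ and $J\ge W+1$, and let $K=LW$. The ring has \emph{positions} $1,\dots,L$. Write $\tau^+=\tau+1$ for $\tau<L$, and $L^+=1$. Edge $\tau$ has \emph{tail} $\tau$ and \emph{head} $\tau^+$.

The \emph{options} of a position are rest, written $0$, the \emph{levels} $1,\dots,W$, and exit, written $e$. Level $x$ at position $\tau$ has \emph{date}
\[
d_\tau(x)=\tau+L(x-1).
\]
Each date in $\{1,\dots,K\}$ occurs once, and consecutive dates belong to consecutive positions. Put
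\[
v_\tau(0)=0,\qquad v_\tau(x)=2^{d_\tau(x)}\quad(1\le x\le W),\qquad S_\tau=2^{\tau-L}+\sum_{x=1}^Wv_\tau(x).
\]
Let $\chi_\tau(x,y)=1$ if $x$ and $y$ are levels with $d_{\tau^+}(y)=d_\tau(x)+1$, and let $\chi_\tau(x,y)=0$ otherwise.

The payoffs on edge $\tau$ are as follows. The first argument is the tail's option, the second is the head's, and $x,y\in\{0,\dots,W\}$:
\begin{align*}
f_\tau^{\tail}(x,y)&=v_\tau(x)-Jv_{\tau^+}(y)\chi_\tau(x,y),\\
f_\tau^{\head}(x,y)&=-v_{\tau^+}(y)+Jv_{\tau^+}(y)\chi_\tau(x,y)+2\cdot\one\{\tau=L,\ y=1\},\\
f_\tau^{\tail}(e,y)&=-S_\tau,\\
f_\tau^{\head}(x,e)&=S_{\tau^+}+J2^{K+1}\one\{\tau=L,\ x=W\}.
\end{align*}
Playing a level is thus a bet that the preceding position plays the preceding date. Let $\mu$ be the lottery that gives probability $1/J$ to each level and to exit, and the remaining probability to rest.

\begin{lemma}[Ring inequalities]\label{lem:ring}
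\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The rescaled pair $2^{-\tau}(f_\tau^{\tail},f_\tau^{\head})$ is the same for all $\tau<L$.
\item For every edge $\tau$ and all $x,y\in\{0,\dots,W\}$,
\[
\bigl[f_\tau^{\tail}(\mu,y)-f_\tau^{\tail}(x,y)\bigr]+\bigl[f_\tau^{\head}(x,\mu)-f_\tau^{\head}(x,y)\bigr]>0.
\]
\item Let $0\le r<K$, and suppose that each neighbor of a position rests or plays a level of date at most $r$. Then the position's total payoff on its two edges is zero from rest, zero from exit, and nonpositive from every level of date greater than $r+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\tau<L$, each of $v_\tau(x)$, $v_{\tau^+}(y)$, $S_\tau$ and $S_{\tau^+}$ equals $2^\tau$ times a quantity independent of $\tau$. Moreover, $\chi_\tau(x,y)=\one\{x=y\ge1\}$.

(b) Let $\tilde v(y)=v_{\tau^+}(y)-2\cdot\one\{\tau=L,\ y=1\}$. This is zero if $y$ is rest or has date $1$. Otherwise it equals $v_{\tau^+}(y)$, and exactly one level $x'$ satisfies $\chi_\tau(x',y)=1$. Hence
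\begin{align*}
f_\tau^{\tail}(x,y)+f_\tau^{\head}(x,y)&=v_\tau(x)-\tilde v(y),\\
f_\tau^{\tail}(\mu,y)&=-2^{\tau-L}/J-\tilde v(y).
\end{align*}
If $x$ is a level of date less than $K$, exactly one level $y'$ satisfies $\chi_\tau(x,y')=1$, and $v_{\tau^+}(y')=2v_\tau(x)$. If $x$ has date $K$, there is no such level, but exit carries the extra term $J2^{K+1}=2Jv_\tau(x)$. In both cases, and also for $x=0$,
\[
f_\tau^{\head}(x,\mu)=\bigl(2^{\tau^+-L}+2\cdot\one\{\tau=L\}\bigr)/J+2v_\tau(x).
\]
The expression in (b) therefore equals
\[
v_\tau(x)+\frac{2^{\tau^+-L}-2^{\tau-L}+2\cdot\one\{\tau=L\}}{J}.
\]
The numerator is $2^{\tau-L}$ for $\tau<L$ and $1+2^{1-L}$ for $\tau=L$.

(c) Consider position $\tau$, with predecessor $\tau^-$ playing $x$ and successor playing $y$. Rest pays zero on both edges. A level $l$ pays in total
\[
Jv_\tau(l)\chi_{\tau^-}(x,l)-Jv_{\tau^+}(y)\chi_\tau(l,y)+2\cdot\one\{d_\tau(l)=1\}.
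\]
If $d_\tau(l)>r+1$, the first and last terms vanish. For exit, the terms $\pm S_\tau$ cancel, and the extra term vanishes because $x$ does not have date $K$.
\end{proof}

Part (b) holds because the stakes increase. A position that plays date $d$ exposes its predecessor to a loss proportional to $2^d$, but offers its successor a prize proportional to $2^{d+1}$. The payments that cancel across a position's two edges make this surplus appear on each edge separately. For that reason (b) is useful under every distribution, whether or not it resembles the ring.

We call the common pair in (a) the \emph{standard edge game}, and $2^{-L}(f_L^{\tail},f_L^{\head})$ the \emph{closing edge game}.

\subsection{Three or more players}

To obtain the leading constant, almost every action must serve both as the recommendation of one position and as a level for almost all other positions of the same player. The players who are not on the current edge will indicate which use is meant.

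\begin{lemma}[Clocks for $n\ge3$]\label{lem:many}
Let $n\ge3$, $q\ge2$ and $h\ge1$. For every integer $m'\ge qh+2q$, there is a clock of length $nq(q-1)h^2$ with $|X_j|=m'$ for all $j$.
\end{lemma}

\begin{proof}
Use the ring with $L=nqh$, $W=(q-1)h$ and $J=qh+1$. Number the players modulo $n$, and give position $\tau$ to player $\tau\bmod n$. The \emph{block} of $\tau$ is $s(\tau)=\lceil\tau/(nh)\rceil\in\{1,\dots,q\}$, so each player owns $h$ positions in each block. The \emph{code} of edge $\tau$ is $(s(\tau),s(\tau^+))$. There are $2q$ codes, and only edge $L$ has code $(q,1)$.

\emph{Actions.} Player $j$ has an \emph{ordinary} action $t_\tau$ for each of her $qh$ positions. Her other $m'-qh$ actions are \emph{code actions}. Each carries one code, and each code is carried by at least one of them.

For each player $j$ and block $s$, fix a map $\ell_s$ from $X_j\cup\{z\}$ to options, suppressing $j$ in the notation. It sends $z$ to exit. It sends code actions and the $h$ ordinary actions of block $s$ to rest. It sends the other $W$ ordinary actions bijectively to the levels.

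The lottery of a code action is $z$ for sure. The lottery of an ordinary action is uniform on the ordinary actions and $z$. Every $\ell_s$ maps this lottery to $\mu$.

\emph{Payoffs.} Define $g_j(b,a_{-j})$ in three cases.
\begin{enumerate}[label=(\Roman*)]
\item At least two opponents play ordinary actions. Then $g_j(b,a_{-j})=-\one\{b\text{ is ordinary}\}$.
\item Exactly one opponent plays an ordinary action, that opponent is $j-1$ or $j+1$, and the other $n-2$ opponents all display the same code $(s,s')$. Use the closing edge game if $(s,s')=(q,1)$, and the standard one otherwise. If the opponent is $j-1$, player $j$ receives the head's payoff at $(\ell_s(a_{j-1}),\ell_{s'}(b))$. If it is $j+1$, she receives the tail's payoff at $(\ell_s(b),\ell_{s'}(a_{j+1}))$.
\item In all other cases, $g_j(b,a_{-j})=M\one\{b=z\}$, where $M$ is a large constant.
\end{enumerate}

\emph{Condition (C1).} Let $d$ be the number of ordinary actions in $a\in X$.

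If $d\ge3$, everyone is in case (I). Players with ordinary actions contribute $1/J$, and the others contribute zero.

If $d=2$, the players with code actions are in case (I) and contribute zero. The other two are either both in case (III), where each contributes $M/J$, or both in case (II), as tail and head of the same edge game. In the latter case their contributions have a positive sum by Lemma~\ref{lem:ring}(b).

If $d=1$, the player with the ordinary action contributes $M/J$. The other contributions are bounded below independently of $M$, so the sum is positive for large $M$.

If $d=0$, everyone contributes $M$.

\emph{Condition (C2).} Associate with edge $\tau$ a profile in which the owners of $\tau$ and $\tau^+$ play $t_\tau$ and $t_{\tau^+}$, and everyone else displays the code of that edge. Let $P$ give this profile probability $2^\tau/Z$, where $Z=\sum_\tau2^\tau$. For a code recommendation $t$, let $C_j^r(t)=\{t\}$. Let $C_j^r(t_\tau)$ consist of $t_\tau$ and the actions $b$ for which $\ell_{s(\tau)}(b)$ is a level of date at most $r$ at position $\tau$.

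Suppose that the opponents' rules select from $C^r$. They leave code actions unchanged and map ordinary actions to ordinary actions. An agent with a code recommendation is therefore always in case (I), where obedience is optimal.

The recommendation $t_\tau$ occurs only on the two edges at $\tau$. On both, the agent is in case (II), and an action $b$ is read as the option $\ell_{s(\tau)}(b)$. Obedience is read as rest. Each neighbor's action is read as rest or as a level of date at most $r$. The edge probabilities cancel the rescaling of the edge games, so the gain from $b$ is $1/Z$ times the total ring payoff of $\ell_{s(\tau)}(b)$. If $b\notin C_j^{r+1}(t_\tau)$, this option is rest, exit, or a level of date greater than $r+1$. The gain is nonpositive by Lemma~\ref{lem:ring}(c).
\end{proof}

\subsection{Two players}

With two players, no bystander can indicate who is the head of an edge. We encode this in the actions themselves, at the cost of a constant factor.

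\begin{lemma}[Clocks for $n=2$]\label{lem:two}
Let $L$ be a positive multiple of $4$ and let $W\ge1$. For every integer $m'\ge L/2+3(W+1)$, there is a two-player clock of length $LW$ with $|X_1|=|X_2|=m'$.
\end{lemma}

\begin{proof}
Use the ring with $J=W+1$. Player $1$ owns the odd positions and player $2$ the even ones. Position $1$ has \emph{color} $*$, and each other position $\tau$ has color $\tau\bmod4$. A pair of colors determines player $1$'s role and an edge game:
\[
\begin{array}{c|cc}
 &0&2\\ \hline
1&\text{head, standard}&\text{tail, standard}\\
3&\text{tail, standard}&\text{head, standard}\\
{*}&\text{head, closing}&\text{tail, standard}
\end{array}
\]
Player $2$ takes the other role. This table agrees with every edge of the ring. Set
\[
p(1)=p(2)=\tfrac23,\qquad p(3)=p(0)=\tfrac13,\qquad p(*)=\frac1{1+2^{L-1}}.
\]
Different colors of the same player have different values of $p$.

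\emph{Actions.} Every action in $X_j$ has one of player $j$'s colors and an option. For each position $\tau$, its owner has a separate rest action $t_\tau$ of the color of $\tau$. For each of her colors, she also has one action for each level and one for exit. The exit actions belong to $X_j$ and differ from $z$. Add further rest actions until $|X_j|=m'$.

\emph{Payoffs and lotteries.} Positive constants are chosen in the order $M_1,M_2,\eta,M_3$. Suppose that the opponent plays a non-exit action of color $c'$. An action of color $c$ then earns the edge payoff specified by the table and the two options, minus the penalty
\[
M_1\bigl(p(c)-\one\{c'\in\{2,3\}\}\bigr)^2.
\]
The action $z$ earns $-M_2$, which is chosen below all of these payoffs. Against an exit action, $z$ earns $M_3$ and every other action earns $0$.

The lottery of an exit action is $z$ for sure. The lottery of any other action plays $z$ with probability $\eta$. With probability $1-\eta$ it keeps the color and draws the option from $\mu$.

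\emph{Condition (C2).} Let $P$ recommend $t_\tau$ and $t_{\tau^+}$ together with probability proportional to $2^\tau$. Let $C_j^r(t_\tau)$ consist of $t_\tau$ and the level actions of its color whose date at position $\tau$ is at most $r$. Rules selecting from these sets preserve colors and never exit.

Given $t_\tau$, of color $c$, the opponent's color lies in $\{2,3\}$ with probability exactly $p(c)$. Indeed, for $\tau>1$ the outgoing edge is twice as likely as the incoming one, and for $\tau=1$ their weights are $2$ and $2^L$. By \eqref{eq:score}, every change of color is unprofitable once $M_1$ is large. The action $z$ is unprofitable by the choice of $M_2$. For a deviation within the color, the penalty cancels, and the gain is a positive multiple of the total ring payoff of the chosen option. Lemma~\ref{lem:ring}(c) gives (C2).

\emph{Condition (C1).} If neither player exits, then $\Phi$ is positive at $\eta=0$ by Lemma~\ref{lem:ring}(b), because the penalties cancel. Fix $\eta>0$ small enough that it stays positive at all such profiles. If exactly one player exits, her opponent contributes $\eta M_3$, and her own contribution does not depend on $M_3$. The sum is positive for large $M_3$. If both exit, $\Phi=2M_3$.
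\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

By Lemmas~\ref{lem:game} and~\ref{lem:strict}, it suffices to find a clock of the required length with $|X_j|=m-3$.

For $n\ge3$, take $q=\lfloor\sqrt m\rfloor$ and $h=\lfloor(m-3)/q\rfloor-2$. Then $qh+2q\le m-3$. Since $m\le q^2+2q$,
\[
(q-1)h\ge(q-1)\Bigl(\frac{m-3}q-3\Bigr)=m-\frac{m-3}q-3q\ge m-4q-2\ge m-5\sqrt m>0.
\]
Lemma~\ref{lem:many} gives a clock of length $nq(q-1)h^2\ge n(m-5\sqrt m)^2$.

For $n=2$, take $L=4\lfloor m/4\rfloor$ and $W=\lfloor m/6\rfloor-2$. Then $L/2+3(W+1)\le m-3$. Lemma~\ref{lem:two} gives a clock of length $LW\ge(m-3)(m-17)/6\ge(m-17)^2/6$.

The assertion about correlated optimins follows from $\pi^k(P)\ge\pi^K(P)$ and Proposition~\ref{prop:exist}. \qed

\appendix

\section{Appendix: Variants}

\subsection{Best replies and weakly profitable deviations}

The bounds on $D(n,m)$ are not sensitive to the choice of strict better replies. Replace $B^r$ by any increasing sequence of sets $F^r$, with $F_j^0(t)=\{t\}$, that has two properties.
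\begin{enumerate}[label=(\arabic*)]
\item If the other agents randomize independently within $F^r$ and $t$ is not a best reply of $(j,t)$, then $F_j^{r+1}(t)$ contains all of that agent's best replies.
\item Every action in $F_j^{r+1}(t)\setminus F_j^r(t)$ has nonnegative gain against some rules selecting from $F^r$.
\end{enumerate}
One example adds only the best replies to such randomizations. Another adds all weakly profitable deviations.

Property (1) is \eqref{eq:enter}, so the bounds on $k$ in Propositions~\ref{prop:upper} and~\ref{prop:product} hold with the same proofs. For a strict clock, property (2) gives $F^r\subseteq C^r$ by induction. Hence (i) and (ii) of Proposition~\ref{prop:lower} hold for the same games and the same $P$.

\subsection{Inside, selector and mixed-deviation guarantees}

\citet{seven2026} also considers more pessimistic evaluations, in which the choice among an opponent's admissible actions may depend on other players' recommendations. Applied to the sets $B^k$, these inside and selector variants give guarantees no larger than $\pi^k$. The upper bounds on depth therefore still hold. So does (ii) of Proposition~\ref{prop:lower}, because in our games a player earns more than $1-\varepsilon$ at every profile in which no opponent plays $z$.

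Admitting strictly profitable mixed deviations can only enlarge the admissible sets at each depth, so the upper bounds on depth hold for that variant as well. Our lower bounds do not cover it, since a profitable mixture may put weight on $z$.

\end{document}
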